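# A Fourth-Root Law for Data Splitting and the Asymptotic Completeness of Split Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction obtains its finite-sample guarantee by withholding observations from the learner. We determine the unavoidable cost in interval length when nothing is assumed about the stability of the learner or the shape of its learning curve. The benchmark is the same learner trained on all $n$ observations and calibrated on an infinite sample. Suppose that the benchmark length has variance at most $V$, and that the data distribution can be estimated with $\chi^2$ error $r$. For $r/n\le V\le r^2$, the minimax calibration size has order $\{n/(rV)\}^{1/4}$ and the minimax price of splitting has order $(rV/n)^{1/4}$. The upper bound is attained by replacing the withheld observations with synthetic ones. The lower bound holds for every conformity score and every way of training it. We then show that split conformal procedures form an asymptotically complete class. In particular, for every bounded Gaussian regression class with known design and minimax risk $n^{-\beta+o(1)}$, $0<\beta<1$, they attain the minimax excess length among all prediction intervals, including its exact constant. We also give a data-based choice of the split that does not require $\beta$ and retains finite-sample coverage.

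**Keywords:** Conformal prediction; optimal sample allocation; complete class; sample amplification; minimax lower bound.

**MSC2020:** Primary 62G15, 62C20; Secondary 62G08, 62C07.

## 1 Introduction

Conformal prediction turns the output of any learning algorithm into a prediction set with guaranteed finite-sample coverage [21]. Its most widely used form, split conformal prediction [17], trains on $n-m$ observations and calibrates on the remaining $m$. Full conformal prediction avoids the split but refits the model for every candidate response. The jackknife+ [3] and the tournament correction [4] reuse the data with a weaker coverage guarantee, and the method of [5] relies on differentially private training.

Much is now known about the size of conformal sets. Convergence to oracle intervals was established in [13], and finite-sample bounds appear in [11, 23]. Minimax rates over smoothness classes are derived in [14, 16]. Lower bounds on split conformal length in location models are given in [24, 25]. These results describe how fast the sets converge. They do not isolate the loss caused by splitting.

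Das, Yaghooti, Kuffner and Lahiri [6] asked how $m$ should be chosen. They expand the mean and variance of the length and balance the training term against the calibration term. For a learner with risk of order $n^{-\beta}$, $\beta\le1$, their criterion for the mean gives $m\asymp n^{\beta}$.

Two questions remain. First, the best $m$ depends on how much the risk *increases* when $m$ observations are removed, and a convergence rate does not determine this increment. Learning curves can have abrupt transitions even for Bayes optimal learners [18]. Second, it is unclear whether the best split can compete with procedures that do not split at all, or that are valid only within a model.

This paper answers both questions. Its contributions are the following.

- We bound the price of splitting for an arbitrary learner, using its behavior at the single sample size $n$ (Theorem 3.1).
- We prove a matching lower bound for all split conformal procedures. This identifies the minimax calibration size and the minimax price (Theorem 3.2).
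- We show that every valid interval procedure is matched by a split conformal procedure, up to a remainder of smaller order than the estimation error (Theorem 3.5). Split conformal prediction is therefore asymptotically exactly minimax over general nonparametric classes (Corollary 3.6), even when the minimax constant is unknown.
- We choose the calibration size from the data, without knowing the rate exponent and without losing coverage (Proposition 3.8).

The upper bounds use *sample amplification*, in which draws from an estimated distribution are shuffled into a real sample. This device and its $\chi^2$ analysis are due to Axelrod et al. [1, 2], and the underlying question goes back to Le Cam [12]. The lower bound uses a sparse superposition code [9] at its decoding threshold. It also uses the Neyman–Pearson description of shortest prediction sets, as in [8, 14]. To our knowledge, the resulting law for the split, the lower bound over all scores, and the completeness theorem are new.

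Section 2 describes the procedures. Section 3 contains the results and examples, Section 4 discusses their limits, and Section 5 gives the proofs.

## 2 Background on split conformal prediction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n+1$, be independent with law $P$ on $\mathcal X\times\mathbb R$. Fix $\alpha\in(0,1)$. A *band* is a measurable set $\mathcal C\subset\mathcal X\times\mathbb R$ with sections $\mathcal C(x)$. Its coverage is $P(\mathcal C)$ and its length is
$$\ell(\mathcal C)=\int \operatorname{Leb}\{\mathcal C(x)\}\,P_X(dx).$$

### 2.1 Split conformal prediction

Let $\mathcal D_1$ consist of the first $n-m$ observations and $\mathcal D_2$ of the next $m$. A score $s(x,y)$ is trained on $\mathcal D_1$. Put $k=\lceil(m+1)(1-\alpha)\rceil$. The split conformal band is
$$\hat{\mathcal C}=\{s\le S_{(k)}\},$$
where $S_{(k)}$ is the $k$th smallest score in $\mathcal D_2$ and $S_{(m+1)}=\infty$. The symmetric interval corresponds to $s=|y-\hat f(x)|$.

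The asymmetric interval is $[\hat f(x)+\hat q_l,\hat f(x)+\hat q_u]$. Here $\hat q_l$ and $\hat q_u$ are the signed calibration residuals of ranks $\lfloor(m+1)\alpha_L\rfloor$ and $\lceil(m+1)(1-\alpha_U)\rceil$, with $\alpha_L+\alpha_U=\alpha$.

A *split procedure* means either construction. The score, or $\hat f$, may be any function of $\mathcal D_1$ and of auxiliary variables independent of the sample, such as random seeds and unlabeled covariates.

Let $U_{(k)}$ be the $k$th smallest of $m$ independent uniform variables, with $U_{(m+1)}=1$. The quantile transformation shows that, given the training stage,
$$P(\hat{\mathcal C})\ \text{ is stochastically at least }\ U_{(k)}. \tag{2.1}$$
For the asymmetric interval this uses that $U_{(j)}-U_{(i)}$ has the law of $U_{(j-i)}$. In particular, every split procedure has marginal coverage at least $1-\alpha$ under every $P$.

### 2.2 The price of splitting

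Let $F_s$ be the distribution function of $s(X,Y)$. Define
$$Q_s(u)=\ell\big(\{s\le F_s^{-1}(u)\}\big),\qquad \Lambda(s)=Q_s(1-\alpha).$$
A *learner* $\mathcal A$ maps $n$ observations, and possibly a seed, to a score. Set
$$\Lambda_n=\Lambda\{\mathcal A(Z_1,\dots,Z_n)\}.$$
This is the length obtained by training on the whole sample and using the population quantile as the threshold. We call $\mathbb E\,\ell(\hat{\mathcal C})-\mathbb E\Lambda_n$ the *price of splitting*.

### 2.3 Padded split conformal prediction

Let $\mathcal D_0$ consist of the first $\lfloor n/2\rfloor$ observations, and let $m\le n/2$. The *padded procedure* has four steps.

1. Compute an estimate $\hat P$ of $P$ from $\mathcal D_0$.
2. Draw $m$ independent synthetic observations from $\hat P$. Put them in uniformly random order together with $\mathcal D_1\setminus\mathcal D_0$.
3. Run $\mathcal A$ on $\mathcal D_0$ followed by this shuffled block. The input has size $n$.
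4. Calibrate the resulting score on $\mathcal D_2$.

This is a split procedure, so it is valid however poor $\hat P$ may be.

## 3 Main results

### 3.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$, and $\chi^2(\hat P\|P)=\int(d\hat P/dP-1)^2dP$. The standard normal density is $\phi$, and $z$ is its $(1-\alpha/2)$-quantile. The positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and on the quantities $K,B,p_0$ below. All procedures are assumed measurable.

### 3.2 Conditions

**(A.1)** Every score $s$ that $\mathcal A$ can return satisfies $\int_0^1Q_s\le K$. On the interval $|u-(1-\alpha)|\le1/K$, assumed to lie in $(0,1)$, the function $Q_s$ is twice differentiable and $|Q_s'|,|Q_s''|\le K$.

**(A.2)** $\Pr\{\chi^2(\hat P\|P)>r\}\le n^{-2}$.

**(A.3)** $Y=f(X)+\epsilon$, where $|f|\le B$, $\epsilon$ is independent of $X$, and $\mathbb E|\epsilon|\le K$. The density $p$ of $\epsilon$ is symmetric, nonincreasing on $[0,\infty)$, and bounded below by a fixed positive continuous function $p_0$. Moreover $p,|p'|,|p''|\le K$ and $p'(q)\le-1/K$, where $q$ is the $(1-\alpha)$-quantile of $|\epsilon|$.

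**(A.4)** There are estimators $\hat f_0,\hat q$, computed from $\mathcal D_0$, such that $|\hat f_0|\le B$ and
$$\Pr\{\|\hat f_0-f\|^2+(\hat q-q)^2>r\}\le n^{-2}.$$

Condition (A.1) is a smoothness condition on the score quantiles. It holds for absolute residuals whenever $f$ and $\hat f$ are bounded and the noise is integrable with a positive density $p$ for which $p$ and $p'$ are bounded. It imposes no stability on the learner.

Condition (A.2) describes the synthetic data. Under standard Gaussian noise, let $\hat P$ draw $X$ from $P_X$ and $Y$ from $N(\hat f_0(X),1)$. If $|f|,|\hat f_0|\le B$, then
$$\chi^2(\hat P\|P)=\int\big(e^{(\hat f_0-f)^2}-1\big)\,dP_X\le e^{4B^2}\|\hat f_0-f\|^2. \tag{3.1}$$
Thus $r$ is an ordinary regression rate. The padded procedure only samples from $\hat P$, so $m$ unlabeled covariates can replace knowledge of $P_X$.

Theorem 3.1 uses only (A.1) and (A.2).

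### 3.3 Main results

The first theorem bounds the price of splitting for an arbitrary learner.

**Theorem 3.1.** *Assume (A.1) and (A.2), and let $1/\alpha\le m\le\min\{n/2,\sqrt{n/r}\}$. The padded procedure satisfies*
$$\mathbb E\,\ell(\hat{\mathcal C})-\mathbb E\Lambda_n\le 3m\sqrt{\frac{r\operatorname{Var}(\Lambda_n)}{n}}+\frac Cm .$$

The next theorem shows that no split procedure can improve either term.

**Theorem 3.2.** *There are constants $K,N_0,c$, depending only on $\alpha$, with the following property. Let $N_0/n\le r\le1$ and $r/n\le V\le r^2$. There exist a finite family $\{P_\theta\}$ of linear regression models with standard Gaussian noise and a common known design, a learner $\mathcal A$, and a law $\hat P$ such that:*

*(a) Under every $P_\theta$, conditions (A.1)–(A.4) hold, $\mathbb E_\theta\Lambda_n\le2z+r$, and $\operatorname{Var}_\theta(\Lambda_n)\le V$.*

*(b) For every $1\le m\le n$, every split procedure with calibration size $m$ satisfies*
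$$\max_\theta\big\{\mathbb E_\theta\,\ell(\hat{\mathcal C})-\mathbb E_\theta\Lambda_n\big\}\ge c\left\{\min\Big(m\sqrt{\frac{rV}{n}},\ r\Big)+\frac1m\right\}.$$

*(c) The same bound holds with $\Lambda_n$ replaced by the length of an interval procedure that uses only the $n$ observations and has coverage exactly $1-\alpha$ under every $P_\theta$.*

**Remark 3.3 (The fourth-root law).** Consider all problems that satisfy (A.1), (A.2) and $\operatorname{Var}(\Lambda_n)\le V$, in the range of Theorem 3.2. The two theorems give
$$m^*\asymp\Big(\frac n{rV}\Big)^{1/4},\qquad \text{minimax price}\asymp\Big(\frac{rV}n\Big)^{1/4}.$$
If $nr\to\infty$, the price is $o(r)$, and no other order of $m$ attains it. Three cases are worth recording.

| Setting | Calibration size | Price |
|---|---|---|
| $r\asymp V\asymp1$ | $n^{1/4}$ | $n^{-1/4}$ |
| $r\asymp n^{-\beta}$, $V\asymp r^2$ | $n^{(1+3\beta)/4}$ | $n^{-(1+3\beta)/4}$ |
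| $r\asymp n^{-\beta}$, $V\asymp r/n$ | $n^{(1+\beta)/2}$ | $n^{-(1+\beta)/2}$ |

The first row applies to every bounded regression learner under Gaussian noise and bounded $f$. Indeed, one may take $\hat f_0=0$ in (3.1).

**Remark 3.4.** For bounded $\hat f$ and absolute residuals, (A.3) gives $0\le\Lambda_n-2q\le C\|\hat f-f\|^2$. The second row therefore applies when $r=O(n^{-\beta})$ and $\mathbb E\|\hat f-f\|^4=O(n^{-2\beta})$, a moment condition of the kind used in [6]. For $\beta<1$, the resulting $m^*$ is polynomially larger than $n^\beta$. At $m\asymp n^\beta$ the calibration term has the same order as the entire estimation error, whereas at $m^*$ the whole price is negligible.

We now compare split conformal prediction with arbitrary competitors. An *interval procedure* $\mathcal C_n$ is any possibly randomized map from $n$ observations to a band whose sections are intervals. It is *valid at $P$* if $\mathbb E\,P(\mathcal C_n)\ge1-\alpha$. It need not be distribution-free, stable or computationally feasible. In the next theorem, $\hat P$ is an explicit function of $\mathcal D_0$, so the design is either known or estimated.

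**Theorem 3.5 (Asymptotic completeness).** *There are constants $N_0,r_0$ such that the following holds for $N_0/n\le r\le r_0$. Fix the estimators $\hat P,\hat f_0,\hat q$. For every interval procedure $\mathcal C_n$ there is an interval-valued split conformal procedure $\hat{\mathcal C}$, with $m=\lfloor(n/r^3)^{1/4}\rfloor$, such that*
$$\mathbb E\,\ell(\hat{\mathcal C})\le\mathbb E\,\ell(\mathcal C_n)+C\Big\{\Big(\frac{r^3}{n}\Big)^{1/4}+r^2\Big\}$$
*simultaneously for all $P$ that satisfy (A.2)–(A.4) and at which $\mathcal C_n$ is valid.*

To state the minimax consequence, let $\mathcal F$ be any class of functions bounded by $B$. Suppose that the design is known and the noise is standard Gaussian. Define
$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2,\qquad \mathcal E_n=\inf_{\mathcal C_n}\sup_{f\in\mathcal F}\{\mathbb E_f\,\ell(\mathcal C_n)-2z\}.$$
The second infimum is over all interval procedures that are valid at every $f\in\mathcal F$. Let $\mathcal E_n^{\rm split}$ be the same infimum over interval-valued split conformal procedures.

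**Corollary 3.6.** *If $R_n=n^{-\beta+o(1)}$ for some $0<\beta<1$, then*
$$1\le\frac{\mathcal E_n^{\rm split}}{\mathcal E_n}\le1+n^{-\min\{(1-\beta)/4,\ \beta\}+o(1)}.$$
*The upper bound is attained with $m=n^{(1+3\beta)/4+o(1)}$.*

**Remark 3.7.** The ratio compares lengths after the oracle length $2z$ has been subtracted. Neither splitting nor distribution-free validity therefore changes the leading constant of the excess length. The corollary does not require that $n^\beta R_n$ converge, or that $\mathcal F$ be convex. By Theorem 3.2(c) with $V=r^2$, the first remainder term in Theorem 3.5 cannot be improved. It dominates the second when $r\le n^{-1/5}$.

### 3.4 Examples

We consider the three settings treated in [6], with standard Gaussian noise and known design.

#### 3.4.1 Linear regression

Let $X\sim N(0,I_d)$ and $f(x)=x^\top\vartheta$, where $|\vartheta|\le B$ and $\log n\le d=o(n)$. Use absolute residuals from least squares, with the estimate projected onto the ball of radius $B+1$. Then
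$$\Lambda_n=2z\,(1+|\hat\vartheta-\vartheta|^2)^{1/2}.$$
Before projection, $|\hat\vartheta-\vartheta|^2$ is a ratio $\chi^2_d/\chi^2_{n-d+1}$ of independent chi-squared variables. The projection is active with exponentially small probability. We may thus take $r\asymp d/n$ and $V\asymp d/n^2$. The fourth-root law gives $m\asymp n/\sqrt d$ and a price $O(\sqrt d/n)$, against an excess length of order $d/n$.

#### 3.4.2 Nonparametric regression

For a Hölder ball of smoothness two on a $d$-dimensional cube with uniform design, $\beta=4/(4+d)$ [19]. By Corollary 3.6, split conformal prediction is asymptotically exactly minimax with
$$m=n^{(16+d)/(16+4d)+o(1)}.$$

#### 3.4.3 Neural network regression

For bounded hierarchical composition models, Kohler and Langer [10] prove the risk bound $O\{(\log n)^6n^{-\beta}\}$ under their regularity conditions. Here $\beta=2\bar p/(2\bar p+\bar K)$, and $(\bar p,\bar K)$ is the least favorable pair of smoothness and order. If the class contains a $\bar p$-smooth ball in $\bar K$ variables and the design is uniform, then [19] gives a lower bound of order $n^{-\beta}$.

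Corollary 3.6 applies despite this logarithmic gap, so the exact order of the risk is not needed. Theorem 3.1 also applies to a clipped network produced by any training algorithm.

### 3.5 Data-based choice of the calibration size

The subsampling rule of [6], which follows [7], takes the rate exponent as known. The following variant does not. Assume that the design is known, and let $\hat f_l$ denote a regression estimator based on $l$ observations.

**Algorithm.** Put $l=\lfloor\sqrt n\rfloor$ and $b=\lfloor n^{1/4}/2\rfloor$.

1. Fit $\hat f_l$ on $b^2$ disjoint subsamples of $\mathcal D_0$, arranged in $b$ groups of size $b$.
2. Average $\|\hat f_l-\hat f_0\|^2$ within each group. Let $\hat r$ be the square of the median of these averages.
3. Let $\hat m$ be the integer in $[1/\alpha,n/2]$ nearest to $(n/\hat r^3)^{1/4}$.
4. Run the padded procedure with calibration size $\hat m$.

**Proposition 3.8.** *This procedure has coverage at least $1-\alpha$ under every $P$. Suppose also that, for some unknown $\beta\in(0,1)$,*
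$$\mathbb E\|\hat f_l-f\|^2\asymp l^{-\beta},\qquad \mathbb E\|\hat f_l-f\|^4=O(l^{-2\beta}),\qquad \operatorname{Var}(\Lambda_n)=O(n^{-2\beta}),$$
*and that (A.1), (A.2) and (A.4) hold with $r=O(n^{-\beta})$. Then its price of splitting is $O(n^{-(1+3\beta)/4})$.*

## 4 Discussion and future directions

The minimax split is governed by two quantities: the variability of the length, and the accuracy with which observations can be imitated. In nonparametric problems, enough observations can be imitated to calibrate at negligible cost. This is why split conformal prediction can match procedures that use the whole sample.

The results have several limits. The upper bounds need a source of covariates, namely a known design, an estimate of it, or, in Theorem 3.1, unlabeled data. Theorem 3.2 treats deterministic calibration sizes and does not identify the constant in the fourth-root law. We have not shown that the term $r^2$ in Theorem 3.5 is necessary. Corollary 3.6 excludes the parametric case $\beta=1$, where the calibration term is no longer negligible. Finally, padding protects against irregular learners, and we do not claim that it improves a learner whose learning curve is smooth. Its numerical behavior remains to be studied.

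## 5 Proof of the main results

We first prove the upper bounds and then turn to Theorem 3.2.

### 5.1 Proof of Theorem 3.1

Since $m\ge1/\alpha$, we have $k\le m$. The density of $U_{(k)}$ at $u$ equals $m\Pr\{\mathrm{Bin}(m-1,u)=k-1\}$, which is at most $m$. Hence, for any trained score,
$$\mathbb E\{\ell(\hat{\mathcal C})\mid s\}=\mathbb E\{Q_s(U_{(k)})\mid s\}\le m\int_0^1Q_s. \tag{5.1}$$

**Lemma 5.1.** *Fix $\mathcal D_0$ with $\chi^2(\hat P\|P)\le r$. Suppose that (A.1) holds for all scores returned from inputs that begin with $\mathcal D_0$. For $m$ as in Theorem 3.1,*
$$\mathbb E\{\ell(\hat{\mathcal C})\mid\mathcal D_0\}\le\mathbb E(\Lambda_n\mid\mathcal D_0)+3m\sqrt{r\operatorname{Var}(\Lambda_n\mid\mathcal D_0)/n}+C/m.$$

*Proof.* We first treat calibration. We have
$$|\mathbb EU_{(k)}-(1-\alpha)|\le1/m,\qquad \mathbb E\{U_{(k)}-(1-\alpha)\}^2\le2/m.$$
Outside the interval in (A.1), Hoeffding's inequality bounds the density of $U_{(k)}$ by $Cme^{-cm}$. Monotonicity of $Q_s$ gives $\Lambda(s)\le K/\alpha$. Expand $Q_s$ to second order inside the interval, and use $\int Q_s\le K$ outside it. This yields
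$$\mathbb E\{\ell(\hat{\mathcal C})\mid s\}\le\Lambda(s)+C/m. \tag{5.2}$$

We next compare the padded input with a real sample, by the shuffling argument of [2]. The shuffled block has size $n'=\lceil n/2\rceil$. Its likelihood ratio with respect to $P^{\otimes n'}$ is
$$\mathcal L=\mathbb E_S\prod_{i\in S}\frac{d\hat P}{dP}(Z_i),$$
where $S$ is a uniform $m$-subset of the positions. Let $S'$ be an independent copy of $S$, and put $\rho=\chi^2(\hat P\|P)$. Then
$$\mathbb E\mathcal L^2=\mathbb E(1+\rho)^{|S\cap S'|}=\sum_{j=0}^m\frac{\binom mj^2}{\binom{n'}j}\rho^j\le\Big(1+\frac{\rho m}{n'}\Big)^m\le e^{2m^2r/n}\le1+\frac{7m^2r}n.$$
The last step uses $m^2r\le n$. Padding changes the conditional mean of $\Lambda(s)$ by exactly $\operatorname{Cov}(\mathcal L,\Lambda_n\mid\mathcal D_0)$. The Cauchy–Schwarz inequality and (5.2) complete the proof. ∎

Average the lemma over $\mathcal D_0$, using Jensen's inequality and $\mathbb E\operatorname{Var}(\Lambda_n\mid\mathcal D_0)\le\operatorname{Var}(\Lambda_n)$. By (5.1), the exceptional event in (A.2) contributes at most $mK/n^2\le K/m$. This proves Theorem 3.1. ∎

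### 5.2 Proof of Theorem 3.5

We convert $\mathcal C_n$ into a learner and apply Lemma 5.1.

**Step 1: A nonnegative loss.** Condition (A.3) gives $(1-\alpha)/(2K)\le q\le K/\alpha$ and $\kappa:=p(q)\ge c$. We may assume that $0\le\hat q\le K/\alpha$. Let $\mathcal I=[f-q,f+q]$, and define
$$e(\mathcal C)=\ell(\mathcal C)-2q-\frac{P(\mathcal C)-(1-\alpha)}\kappa=\frac1\kappa\int\!\!\int_{\mathcal C(x)\triangle\mathcal I(x)}|p(y-f(x))-\kappa|\,dy\,dP_X .$$
Validity at $P$ implies
$$\mathbb E\,e(\mathcal C_n)\le\mathbb E\,\ell(\mathcal C_n)-2q. \tag{5.3}$$

Intersect each section of $\mathcal C_n$ with $[-B',B']$, where $B'=B+K/\alpha$. Take closures, and replace empty sections by $\{0\}$. This does not increase $e$, because $\mathcal I(x)\subset[-B',B']$. For two such bands with endpoints $(a,b)$ and $(a',b')$, put
$$d_P^2=\int\{(a-a')^2+(b-b')^2\}\,dP_X .$$
We claim that
$$c\,d_P^2(\mathcal C,\mathcal I)\le e(\mathcal C)\le C\,d_P^2(\mathcal C,\mathcal I). \tag{5.4}$$
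By (A.3), $|p(t)-\kappa|$ lies between $c\min(\big||t|-q\big|,1)$ and $K\big||t|-q\big|$. If $\mathcal C(x)$ meets $\mathcal I(x)$, their symmetric difference consists of two segments adjacent to the endpoints of $\mathcal I(x)$. The lengths of these segments are the endpoint errors, and integration gives the claim at $x$. If the intervals are disjoint, the inner integral and the sum of squared endpoint errors both lie between positive constants. This proves (5.4).

**Step 2: A safeguard.** Let $\Omega$ be the event that the error bounds in (A.2) and (A.4) both hold. It depends only on $\mathcal D_0$, and $\Pr(\Omega^c)\le2n^{-2}$. On $\Omega$, the band $\tilde{\mathcal I}=[\hat f_0-\hat q,\hat f_0+\hat q]$ satisfies $d_P^2(\tilde{\mathcal I},\mathcal I)\le2r$.

For a large constant $A$, set
$$\mathcal C^\circ=\begin{cases}\mathcal C_n,& d_{\hat P}^2(\mathcal C_n,\tilde{\mathcal I})\le Ar,\\ \tilde{\mathcal I},&\text{otherwise.}\end{cases}$$
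The integrand defining the distance is bounded. On $\Omega$, the Cauchy–Schwarz inequality therefore gives
$$|d_{\hat P}^2-d_P^2|\le(Cr\,d_P^2)^{1/2}\le d_P^2/2+Cr.$$
If $\mathcal C_n$ is replaced and $A$ is large enough, (5.4) shows that $e(\mathcal C_n)\ge e(\tilde{\mathcal I})$. If it is retained, then $d_P^2(\mathcal C_n,\tilde{\mathcal I})\le Cr$. Thus, on $\Omega$ and for every value of the remaining input,
$$e(\mathcal C^\circ)\le e(\mathcal C_n),\qquad d_P^2(\mathcal C^\circ,\mathcal I)\le Cr. \tag{5.5}$$

**Step 3: The score.** Let $f^\circ$ and $w$ be the midpoint and half-width of $\mathcal C^\circ$. For $t\ge0$, put
$$\mathcal B_t=\{(x,y):|y-f^\circ(x)|\le t\,w(x)+(t-2)_+\}.$$
The learner returns $s(x,y)=\min\{t:(x,y)\in\mathcal B_t\}$. Since $\ell(\mathcal B_t)\le Ct$ and $s\le2+|y-f^\circ|$, we always have $\int Q_s\le C$.

Now work on $\Omega$, where $\|w-q\|\le C\sqrt r$. On $[0,2]$, the function $F_s(t)=P(\mathcal B_t)$ has two bounded derivatives, and $F_s'\ge c\int w\,dP_X\ge c$. Also $|F_s(1)-(1-\alpha)|\le C\sqrt r$. For small $r_0$, it follows that
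$$Q_s(u)=2F_s^{-1}(u)\int w\,dP_X$$
on a fixed neighborhood of $1-\alpha$. Hence (A.1) holds with a new constant. The solution of $F_s(t_*)=1-\alpha$ satisfies $t_*=1+O(\sqrt r)$, and $\Lambda(s)=2q+e(\mathcal B_{t_*})$.

**Step 4: Recalibration costs $O(r^2)$.** Put $g(t)=e(\mathcal B_t)$. Write the endpoints of $\mathcal B_t$ as $f-q+u_t$ and $f+q+v_t$. For $t$ between $1$ and $t_*$, we have $\|u_t\|+\|v_t\|\le C\sqrt r$, and
$$\kappa g'(t)=\int w\{2\kappa-p(q+v_t)-p(q-u_t)\}\,dP_X,$$
$$\kappa g''(t)=-\int w^2\{p'(q+v_t)+p'(q-u_t)\}\,dP_X=-2q^2p'(q)+O(\sqrt r)\ge c.$$
Taylor expansion at $t_*$ gives
$$\kappa g'(t_*)=-qp'(q)\int(v_{t_*}-u_{t_*})\,dP_X+O(r),$$
$$0=F_s(t_*)-(1-\alpha)=\kappa\int(v_{t_*}-u_{t_*})\,dP_X+O(r).$$
Thus $g'(t_*)=O(r)$, and strong convexity yields $g(t_*)\le g(1)+Cr^2$. Since $\mathcal B_1=\mathcal C^\circ$, (5.4) and (5.5) show that, on $\Omega$,
$$0\le\Lambda_n-2q\le\min\{e(\mathcal C_n),Cr\}+Cr^2.$$
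In particular, $\operatorname{Var}(\Lambda_n\mid\mathcal D_0)\le Cr^2$.

For large $N_0$, the stated $m$ is in the range of Lemma 5.1. On $\Omega$, the padded procedure therefore satisfies
$$\mathbb E\{\ell(\hat{\mathcal C})\mid\mathcal D_0\}\le2q+\mathbb E\{e(\mathcal C_n)\mid\mathcal D_0\}+C\big(r^2+m\,r^{3/2}n^{-1/2}+1/m\big).$$
By (5.1), the event $\Omega^c$ contributes at most $Cm/n^2\le C/m$. Take expectations and use $e\ge0$ and (5.3). ∎

### 5.3 Proofs of Corollary 3.6 and Proposition 3.8

*Proof of Corollary 3.6.* The first inequality holds because split procedures are valid. By (5.3) and (5.4), the midpoint of any valid interval, clipped as in Step 1, has risk at most $C\{\mathbb E\ell(\mathcal C_n)-2z\}$. Hence $\mathcal E_n\ge cR_n$.

To construct $\hat f_0$, we use the median device of [15]. Divide $\mathcal D_0$ into $\lceil16\log n\rceil$ groups of equal size. On each group, fit a nearly minimax estimator clipped to $[-B,B]$. Its risk is at most some $\rho=n^{-\beta+o(1)}$.

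Each estimate is within $2\sqrt\rho$ of $f$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority are this close, except with probability $n^{-2}$. Choose an estimate that is within $4\sqrt\rho$ of a strict majority, or zero if there is none. Outside the exceptional event, such an estimate exists and is within $6\sqrt\rho$ of $f$.

By (3.1), conditions (A.2) and (A.4) hold uniformly over $\mathcal F$, with $\hat q=z$ and $r=n^{-\beta+o(1)}$. Theorem 3.5 gives
$$\mathcal E_n^{\rm split}\le\mathcal E_n+n^{-(1+3\beta)/4+o(1)}+n^{-2\beta+o(1)}.$$
Divide by $\mathcal E_n$. ∎

*Proof of Proposition 3.8.* The size $\hat m$ depends only on $\mathcal D_0$, so (2.1) applies conditionally. This proves coverage.

First replace $\hat f_0$ by $f$ in Step 2 of the algorithm. By Chebyshev's inequality, for large $n$, each group average is within a factor of two of its mean with probability at least $3/4$. A strict majority of the groups have this property, except with probability $e^{-b/8}$.

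Outside the exceptional event in (A.4), restoring $\hat f_0$ changes the square root of each average by at most $\sqrt r=o(l^{-\beta/2})$. Thus $\hat r\asymp l^{-2\beta}\asymp n^{-\beta}$ with probability $1-O(n^{-2})$. On this event,
$$\hat m\asymp n^{(1+3\beta)/4}=o(\sqrt{n/r}).$$
Apply Lemma 5.1 given $\mathcal D_0$ and average. By (5.1), the exceptional events contribute $O(1/n)$. ∎

### 5.4 Proof of Theorem 3.2

We construct a model in which the last $m$ observations move the Bayes optimal interval by a definite amount. We then show that calibration cannot reproduce this movement.

**The model.** Let $\eta>0$ be a small constant depending on $\alpha$. Set $N_0=\eta^{-3/2}$ and
$$\delta^2=\eta r,\qquad J=\lceil\eta^{3/2}r^2/V\rceil,\qquad \tau=n\delta^2/J.$$
Our assumptions give $J\le2\eta^{3/2}nr$ and $J\le2r^2/V$. Therefore
$$\delta^2\le\eta,\qquad \tau\ge\frac1{2\sqrt\eta},\qquad \frac{\delta^4}J\le\sqrt\eta\,V,\qquad \frac{\delta^3}{\sqrt{nJ}}\ge\eta^{3/2}\sqrt{\frac{rV}{2n}}. \tag{5.6}$$
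Until the end of the proof, the constants $c,C$ do not depend on $\eta$.

Let $\iota=\delta^2-\mathbb E\log\cosh(\delta Y')$, where $Y'\sim N(\delta,1)$. Since $0\le\log\cosh t\le t^2/2$, we have $\delta^2/4\le\iota\le\delta^2$. Put $M=\lceil e^{n\iota/J}\rceil$.

The covariate is $X=(G,W)$, uniform on $\{1,\dots,J\}\times\{-1,1\}^M$. We call $G$ the cell. For $\theta\in\{1,\dots,M\}^J$, let
$$Y=f_\theta(X)+\epsilon,\qquad f_\theta(G,W)=\delta W_{\theta_G},\qquad\epsilon\sim N(0,1).$$
This is a sparse linear model in the features $\mathbf 1\{G=g\}W_j$. Conditions (A.2)–(A.4) hold with $\hat f_0=0$, $\hat q=z$ and $\hat P=P_X\otimes N(0,1)$, because $e^{\delta^2}-1\le r$.

Give $\theta$ the uniform prior. Expectations without a subscript now include this prior. Let $\mu_l$ be the posterior mean of $f=f_\theta$ after $l$ observations, and set
$$\Gamma=\mathbb E\|\mu_n-\mu_{n-m}\|^2.$$

**Lemma 5.2.** *For small $\eta$, we have $\Gamma\ge c\min\{m\delta^3/\sqrt{nJ},\ \delta^2\}$.*

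*Proof.* Fix an integer $l$ with $n-n/\sqrt\tau\le l<n$, and fix a cell $g$. Let $\pi_j$ be the posterior probability that $\theta_g=j$ after $l$ observations. We first show that
$$\Pr\{1/4\le\pi_{\theta_g}\le3/4\}\ge c/\sqrt\tau. \tag{5.7}$$

By symmetry, suppose that $\theta_g=1$. Let $N$ be the number of the first $l$ observations that fall in the cell, and let sums over $i$ run over these observations. The variables $Y_i'=W_{i1}Y_i$ are independent $N(\delta,1)$. The sets $B_j=\{i:W_{ij}\ne W_{i1}\}$, $j\ge2$, are uniform random subsets independent of the $Y_i'$. We have $\pi_1=1/(1+\mathcal O)$, where
$$\mathcal O=\sum_{j\ge2}\exp\Big(-2\delta\sum_{i\in B_j}Y_i'\Big).$$

Put $T_j=\sum_i\{\delta W_{ij}Y_i-\log\cosh(\delta Y_i)\}$. We use two standard information-density bounds (compare [20]):
$$\Pr\{\mathcal O>1/3,\ T_1\ge\log M+\sqrt\tau\}\le3e^{-\sqrt\tau},$$
$$\Pr\{\mathcal O<3,\ T_1\le\log M-\sqrt\tau\}\le3e^{-\sqrt\tau}. \tag{5.8}$$
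The first follows from Markov's inequality and $\mathbb E(\mathcal O\mid Y')=(M-1)e^{-T_1}$. For the second, let $P^0$ make the responses independent of $W$ while retaining their marginal law. The likelihood ratio of $\theta_g=j$ with respect to $P^0$ is $e^{T_j}$. By symmetry, the probability in question equals
$$\frac1M\,\mathbb E^0\sum_je^{T_j}\,\mathbf 1\{\pi_j>1/4,\ T_j\le\log M-\sqrt\tau\}.$$
At most three terms of this sum are nonzero, which proves the bound.

Now let $\xi=N^{-1/2}\sum_i(Y_i'-\delta)$, using an independent standard normal variable if $N=0$. Then
$$T_1=\delta\sqrt N\,\xi+H,\qquad H=\sum_i\{\delta^2-\log\cosh(\delta Y_i')\}.$$
Viewed as a sum over all $l$ observations, $H$ has mean $l\iota/J$ and variance at most $C\delta^2\tau$. Its mean is within $\sqrt\tau+\log2$ of $\log M$. By Chebyshev's inequality, the event
$$|H-\log M|\le2\sqrt\tau,\qquad\tau/2\le\delta^2N\le2\tau$$
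has probability at least $1-C(\delta^2+1/\tau)$. On this event, $\xi\le-5$ implies $T_1\le\log M-\sqrt\tau$, and $\xi\ge5$ implies $T_1\ge\log M+\sqrt\tau$.

The variable $\xi$ is standard normal. It is independent of the cell memberships, the sets $B_j$, and the centered values $Y_i'-\bar Y'$. Given these, $\mathcal O=\mathcal O(\xi)$ is nonincreasing in $\xi$, and $\log\mathcal O(\xi)$ is $2\delta\sqrt N$-Lipschitz. Independence, monotonicity and (5.8) give
$$\Pr\{\mathcal O(-6)<3\}\,\Pr\{-6\le\xi\le-5\}\le C(\delta^2+1/\tau).$$
The same bound holds for $\Pr\{\mathcal O(6)>1/3\}\Pr\{5\le\xi\le6\}$.

For small $\eta$, therefore, with probability at least $1/2$ we have $\mathcal O(-6)\ge3$, $\mathcal O(6)\le1/3$ and $\delta^2N\le2\tau$. In that case the set $\{\xi\in[-6,6]:1/3\le\mathcal O(\xi)\le3\}$ has length at least $\log9/(2\sqrt{2\tau})$. This proves (5.7).

Next, condition on the first $l$ observations and on $G_{l+1}=g$. Let $\pi_j^+$ be the updated posterior probability. For the new observation, $\mathbb E(YW_j\mid\theta)=\delta\mathbf 1\{\theta_g=j\}$. Hence
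$$\operatorname{Cov}(\pi_j^+,YW_j)=\operatorname{Cov}(\mathbf 1\{\theta_g=j\},YW_j)=\delta\pi_j(1-\pi_j).$$
Since $\operatorname{Var}(YW_j)\le2$, we obtain $\operatorname{Var}(\pi_j^+)\ge\delta^2\pi_j^2(1-\pi_j)^2/2$.

On this cell $\mu_l=\delta\sum_j\pi_jW_j$, and the other cells are unchanged by the update. Thus
$$\|\mu_{l+1}-\mu_l\|^2=\frac{\delta^2}J\sum_j(\pi_j^+-\pi_j)^2.$$
With (5.7), this yields
$$\mathbb E\|\mu_{l+1}-\mu_l\|^2\ge\frac{c\,\delta^4}{J\sqrt\tau}=\frac{c\,\delta^3}{\sqrt{nJ}}.$$
Sum the last $\min\{m,\lfloor n/\sqrt\tau\rfloor\}$ orthogonal martingale increments. The lemma follows because $n/\sqrt\tau\ge1$ and $(n/\sqrt\tau)\,\delta^3/\sqrt{nJ}=\delta^2$. ∎

**The learner.** For $|\mu|\le\delta$, let $p_\mu$ be the mixture of $N(\delta,1)$ and $N(-\delta,1)$ with mean $\mu$:
$$p_\mu(y)=\phi(y)e^{-\delta^2/2}\Big\{\cosh(\delta y)+\mu\,\frac{\sinh(\delta y)}{\delta}\Big\}.$$
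The true conditional density of $Y$ is $p_{f(x)}$, and the posterior predictive density is $p_{\mu_n(x)}$. The learner returns $s(x,y)=-p_{\mu_n(x)}(y)$.

The density $p_\mu$ is strictly log-concave, since $(\log p_\mu)''\le\delta^2-1$. It satisfies $p_\mu(-y)=p_{-\mu}(y)$, and the displayed formula is smooth in $(y,\mu,\delta)$, including at $\delta=0$. Apply the implicit function theorem at $(z,0,0)$. For $\kappa$ in a fixed neighborhood of $\phi(z)$ and for small $\delta$,
$$I(\mu,\kappa):=\{p_\mu\ge\kappa\}=[-b(-\mu,\kappa),\,b(\mu,\kappa)].$$
The function $b$ is smooth, uniformly in $\delta$, and
$$b\ge z/2,\qquad\partial_\mu b\ge1/2,\qquad\partial_\kappa b\le-c. \tag{5.9}$$
Indeed, at the base point these three quantities equal $z$, $1$ and $-1/\{z\phi(z)\}$.

Put $\lambda(\mu,\kappa)=\operatorname{Leb}I(\mu,\kappa)$ and $\psi(\mu,\nu,\kappa)=\int_{I(\mu,\kappa)}p_\nu$. Let $h$ be any of $\lambda,\psi,\partial_\kappa\lambda,\partial_\kappa\psi$. Then $h$ is affine in $\nu$ and invariant under $(\mu,\nu)\mapsto(-\mu,-\nu)$. Its gradient in $(\mu,\nu)$ thus vanishes at the origin, and
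$$|\partial_\mu h|+|\partial_\nu h|\le C\delta\qquad\text{for }|\mu|,|\nu|\le\delta. \tag{5.10}$$

The length and coverage of the band $I(\mu_n(\cdot),\kappa)$ are
$$L(\kappa)=\int\lambda(\mu_n,\kappa)\,dP_X,\qquad\Psi(\kappa)=\int\psi(\mu_n,f,\kappa)\,dP_X.$$
Both have two bounded derivatives, and $\Psi'\le-c$. By (5.10) and evenness in $\delta$, both are within $C\delta^2$ of their values for the density $\phi$. We can therefore define $\kappa_f$, $\hat\kappa$ and $\kappa_0$, each within $C\delta^2$ of $\phi(z)$, by
$$\Psi(\kappa_f)=1-\alpha,\qquad\mathbb E\{\Psi(\hat\kappa)\mid\mathcal D_1\}=1-\alpha,\qquad\mathbb E\Psi(\kappa_0)=1-\alpha.$$
Here $\hat\kappa$ is a function of $\mathcal D_1$, and $\kappa_0$ is a constant.

**Proof of (a).** Near $1-\alpha$ we have $Q_s=L\circ\Psi^{-1}$. Also, $p_{\mu'}(y')\ge p_\mu(y)$ implies $|y'|\le|y|+2\delta$, so $\int Q_s\le2\mathbb E|Y|+4\delta$. These facts use only $|\mu_n|\le\delta$, so they hold for every input and establish (A.1). Moreover,
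$$\Lambda_n=L(\kappa_f)\le2z+C\delta^2\le2z+r.$$

By symmetry, the law of $(L,\Psi)$ is the same under every $\theta$. Since $|\kappa_f-\kappa_0|\le C|\Psi(\kappa_0)-(1-\alpha)|$, we get
$$\operatorname{Var}_\theta(\Lambda_n)\le C\{\operatorname{Var}_\theta L(\kappa_0)+\operatorname{Var}_\theta\Psi(\kappa_0)\}.$$
Each of $L(\kappa_0)$ and $\Psi(\kappa_0)$ is an average of $J$ terms. The $g$th term depends only on the observations in cell $g$, and by (5.10) its variance is at most $C\delta^4$.

If $J\ge2$, the correlation between two different terms is at most $1/(J-1)$. To see this, first take a single observation and two functions $a,a'$ of it that vanish outside two different cells. Then $aa'=0$ and $\operatorname{Var}(a)\ge(J-1)(\mathbb Ea)^2$, and likewise for $a'$. This gives the correlation bound for one observation. Witsenhausen's theorem [22] states that, for independent identically distributed pairs, the maximal correlation between the two coordinate sequences equals that of a single pair. The bound therefore extends to the whole sample.

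Consequently $\operatorname{Var}_\theta(\Lambda_n)\le C\delta^4/J$. By (5.6), this is at most $V$ for small $\eta$.

**Proof of (b).** Fix a split procedure with finite expected length. Its auxiliary variables are independent of $\theta$ and of the sample, so we condition on them. Define
$$\bar e(x)=\min\big[1,\ \operatorname{Leb}\{\hat{\mathcal C}(x)\triangle I(\mu_n(x),\hat\kappa)\}\big],\qquad\Xi=\mathbb E\|\bar e\|^2.$$

*Step 1: Departing from the Bayes band costs length.* For a measurable set $A$ and $I=I(\mu,\hat\kappa)$,
$$\hat\kappa(\operatorname{Leb}A-\operatorname{Leb}I)-\Big(\int_Ap_\mu-\int_Ip_\mu\Big)=\int_{A\triangle I}|p_\mu-\hat\kappa|\ge c\min\{1,\operatorname{Leb}(A\triangle I)\}^2. \tag{5.11}$$
The inequality holds because $\operatorname{Leb}\{|p_\mu-\hat\kappa|\le t\}\le Ct$ for small $t$.

Apply (5.11) with $A=\hat{\mathcal C}(x)$ and $\mu=\mu_n(x)$. Divide by $\hat\kappa$ and integrate. Since $p_{\mu_n}$ is the posterior mean of $p_f$,
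$$\mathbb E\,\ell(\hat{\mathcal C})-\mathbb EL(\hat\kappa)\ge c\,\Xi+\mathbb E\frac{P_\theta(\hat{\mathcal C})-\Psi(\hat\kappa)}{\hat\kappa}\ge c\,\Xi. \tag{5.12}$$
For the last inequality, condition on $\mathcal D_1$ and use (2.1) and the definition of $\hat\kappa$.

*Step 2: Calibration cannot follow the posterior mean.* Given $\mathcal D_1$, draw two independent calibration samples from their predictive law. Mark the quantities from the second sample by a prime. Then $\mathbb E\|\mu_n-\mu_n'\|^2=2\Gamma$.

For a score-based procedure the two bands are nested. Suppose that $\hat{\mathcal C}\subset\hat{\mathcal C}'$, and take $x$ with $\mu_n(x)>\mu_n'(x)$. Each point of $(b(\mu_n'(x),\hat\kappa),\,b(\mu_n(x),\hat\kappa)]$ lies in the first Bayes interval and outside the second. Such a point either lies outside $\hat{\mathcal C}(x)$ or belongs to $\hat{\mathcal C}'(x)$. By (5.9),
$$\bar e+\bar e'\ge(\mu_n-\mu_n')_+/2. \tag{5.13}$$

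For an asymmetric procedure, suppose instead that $\hat q_u\le\hat q_u'$. If either interval misses its Bayes interval, then $\bar e+\bar e'\ge\min(z,1)\ge\delta$. Otherwise, each symmetric difference is at least the distance between the corresponding right endpoints. In both cases (5.13) holds.

The function $\mu_n-\mu_n'$ is odd in $W$, so its positive part carries half of its squared norm. Thus (5.13) gives
$$\|\bar e\|^2+\|\bar e'\|^2\ge\|\mu_n-\mu_n'\|^2/16.$$
This inequality is symmetric in the two samples, so it holds whichever way they are ordered. Taking expectations,
$$\Xi\ge\Gamma/16. \tag{5.14}$$

*Step 3: The length and coverage of the Bayes band barely move.* We claim that each $T\in\{L,\Psi,L',\Psi'\}$ satisfies
$$\mathbb E\operatorname{Var}\{T(\hat\kappa)\mid\mathcal D_1\}\le C\delta^2(\Gamma+1/m). \tag{5.15}$$
By (5.10), replacing $\mu_n$ by $\mu_{n-m}$ changes $T(\hat\kappa)$ by at most $C\delta\|\mu_n-\mu_{n-m}\|$. The resulting quantity has the form $a+\langle v,f\rangle$, where $a$ and $v$ depend only on $\mathcal D_1$ and $|v|\le C\delta$. Its expected conditional variance is
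$$\mathbb E\langle v,\mu_n-\mu_{n-m}\rangle^2+\mathbb E\langle v,f-\mu_n\rangle^2.$$
The first term is at most $C\delta^2\Gamma$. The second is the Bayes risk for estimating $\langle v,f\rangle$. It is no larger than the risk of $m^{-1}\sum_{i\in\mathcal D_2}v(X_i)Y_i$, which is at most $C\delta^2/m$. This proves (5.15).

*Step 4: The calibration quantile fluctuates.* Put $\Delta=\Psi(\hat\kappa)-(1-\alpha)$. Then $\mathbb E(\Delta\mid\mathcal D_1)=0$, so (5.15) bounds $\mathbb E\Delta^2$.

For all $m\ge1$ we have $\mathbb E\{U_{(k)}-(1-\alpha)\}_+^2\ge c/m$. This follows from asymptotic normality for large $m$ and from positivity for each fixed $m$. Since $|P_\theta(\hat{\mathcal C})-\Psi(\hat\kappa)|\le\|\bar e\|$, (2.1) gives
$$c/m\le\mathbb E\{P_\theta(\hat{\mathcal C})-(1-\alpha)\}^2\le2\,\Xi+C\delta^2(\Gamma+1/m).$$
Combine this with (5.14) and take $\eta$ small. We obtain $\Xi\ge c(\Gamma+1/m)$, and hence, by (5.12),
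$$\mathbb E\,\ell(\hat{\mathcal C})\ge\mathbb EL(\hat\kappa)+c(\Gamma+1/m). \tag{5.16}$$

*Step 5: Comparison with the benchmark.* Expanding $L\circ\Psi^{-1}$ at $\Psi(\hat\kappa)$ gives
$$\Lambda_n=L(\hat\kappa)-\zeta\Delta+O(\Delta^2),\qquad\zeta=L'(\hat\kappa)/\Psi'(\hat\kappa).$$
Since $L'$ is bounded and $\Psi'\le-c$, the ratio $\zeta$ is a Lipschitz function of its two arguments. It therefore also satisfies (5.15). As $\mathbb E(\Delta\mid\mathcal D_1)=0$,
$$|\mathbb E\zeta\Delta|\le\{\mathbb E\Delta^2\cdot\mathbb E\operatorname{Var}(\zeta\mid\mathcal D_1)\}^{1/2}\le C\delta^2(\Gamma+1/m).$$
It follows that $\mathbb E\Lambda_n\le\mathbb EL(\hat\kappa)+C\delta^2(\Gamma+1/m)$. For small $\eta$, (5.16) now yields
$$\mathbb E\,\ell(\hat{\mathcal C})-\mathbb E\Lambda_n\ge c(\Gamma+1/m).$$
Fix $\eta$, and apply Lemma 5.2 and (5.6). This proves the bound in (b) on average over $\theta$, and hence for at least one $\theta$.

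**Proof of (c).** The interval $I(\mu_n(x),\kappa_0)$ uses only the sample and does not depend on $m$. By symmetry, its coverage is $1-\alpha$ under every $P_\theta$.

Apply the identity in (5.11) with $\kappa_0$ in place of $\hat\kappa$ and with $A=I(\mu_n(x),\hat\kappa)$. Both bands have average coverage $1-\alpha$, so $\mathbb EL(\kappa_0)\le\mathbb EL(\hat\kappa)$. The claim follows from (5.16), Lemma 5.2 and (5.6). ∎
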